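\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Backward martingale transport maps\\ by variance minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kramkov and
S\^{\i}rbu on optimal maps for backward martingale transport in a
pseudo-Euclidean space. If the input law charges no $c-c$ surface with
strictly positive normals, then an optimal plan of least variance is a
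map: otherwise, averaging it given the input would keep the objective
and lower the variance. Uniqueness, and the equality of the values over
maps and plans, are also proved under the original regularity
conditions. These arguments use no dual problem, and the input law need
not have full-dimensional support. The description of the optimal map
through a dual optimizer is recovered afterwards.
\end{abstract}

\begin{description}
\item[Keywords:] martingale optimal transport, pseudo-Euclidean space,
Monge problem, convex order, $c-c$ surface.
\item[AMS Subject Classification (2020):] 60G42, 49Q22, 26B25.
\end{description}

\section{Introduction}

Let $Y$ be a square-integrable random vector in $\R^d$ with law $\nu$.
Fix an invertible symmetric $d\times d$ matrix $S$, denote by $m$ the
number of its positive eigenvalues, and put
\[
  S(x,y):=\ip{x}{Sy},\qquad q(x):=S(x,x),\qquad x,y\in\R^d .
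\]
A \emph{plan} is a random vector $Z$, defined on some extension of the
probability space, such that $\E(Y|Z)=Z$. A \emph{map} is a
$Y$-measurable plan. The backward martingale transport problem is to
maximize
\[
  \tfrac12\,\E S(Z,Y)=\tfrac12\,\E q(Z)
\]
over plans or over maps. It was introduced for $d=2$ by Kramkov and
Xu~\cite{KX}, in connection with the insider trading model of Rochet
and Vila~\cite{RV}.

The main result of Kramkov and S\^{\i}rbu~\cite[Theorems~2.1, 4.6,
and~5.2]{KS} has three parts, and we prove all of them. A $c-c$ surface
is the graph of a difference of two convex functions.
\begin{enumerate}[label={\rm(\alph*)}]
\item For atomless $\nu$, maps and plans give the same value
  (Theorem~\ref{th:value}).
\item If the $c-c$ surfaces with strictly $S$-positive normals are
  $\nu$-null, then some optimal plan is a map
  (Theorem~\ref{th:exist}).
\item If the isotropic hyperplanes (for $m=1$) or the sets covered by
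  almost isotropic surfaces (for $m>1$) are $\nu$-null as well, then
  there is no other optimal plan (Theorem~\ref{th:unique}).
\end{enumerate}
In~\cite{KS}, parts (b) and (c) also require the convex hull of
$\supp\nu$ to have an interior point. We do not need this assumption.

The proof of (b) in~\cite{KS} starts with a maximal monotone set $G$
supplied by the duality theory of~\cite{KSdual}. It studies the
convexity and measurability properties of the projection $P_G$, takes
the structure of its singularities from~\cite{KSsing}, and obtains the
map by conditioning $Y$ on the random set $P_G(Y)$.

Our argument runs as follows. A first variation shows that an optimal
plan $Z$ is a $q$-nearest point to $Y$ in its own support. Ties between
nearest points occur on $c-c$ surfaces. Under the assumption of (b), it
follows that $q(Z-Z')=0$ for a conditionally independent copy $Z'$ of
$Z$ given $Y$. Consequently,
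\[
  \E q\bigl(\E(Z|Y)\bigr)=\E q(Z).
\]
The law of $\E(Z|Y)$ is again the law of a plan, and its variance is
smaller than that of $Z$ unless $Z=\E(Z|Y)$. Thus an optimal plan of
least variance is a map.

Sections~\ref{sec:value}--\ref{sec:unique} contain the complete proofs
of (a)--(c). They use only textbook probability and convexity.
Section~\ref{sec:dual}, on which they do not depend, adds the
assertions of~\cite[Theorems~4.2 and~5.1]{KS} that refer to a dual
optimizer. No result of~\cite{KS,KSdual,KSsing} is assumed anywhere.
We do not revisit the application to equilibrium or the uniform
approximation theorem of~\cite{KS}.

The main new step is the averaging argument, Lemma~\ref{lem:average}.
Selecting an optimizer by a secondary criterion is a familiar device in
the Monge problem; see Ambrosio, Kirchheim, and Pratelli~\cite{AKP}.
Our problem is also an instance of moment persuasion, studied by
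Dworczak and Kolotilin~\cite{DK} and Malamud and Schrimpf~\cite{MS}.
For laws with a density and enough moments, \cite{MS} obtains an
optimal map by discretization and shows that it is a projection on its
own support. Our variation is related to that
of~\cite[Lemma~2.9]{KX}, where mass is sent to a new point rather than
to an independent copy of the plan. The surfaces in
Lemma~\ref{lem:tie} come from the construction of
Zaj\'{\i}\v{c}ek~\cite{Z}, with the normals identified as
in~\cite[Theorem~2.2]{KSsing}; we only shorten the verification. The
proof of (a) is an elementary purification in the spirit of Dvoretzky,
Wald, and Wolfowitz~\cite{DWW}. Stronger approximation results, which
preserve both marginals, are due to Nutz, Wang, and Zhang~\cite{NWZ}
for $d=1$ and to Ercan~\cite[Theorem~11.1]{E} in higher dimensions.

\subsection*{Notations}

Relations between random variables hold almost surely, and
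$\|\cdot\|_2$ is the $L^2$-norm. We extend the probability space
without further comment. A ball is \emph{rational} if its center and
radius are rational. The vector $x^{-j}\in\R^{d-1}$ is obtained from
$x\in\R^d$ by deleting the coordinate $x^j$.

Let $U\in L^2$ and $W=\E(U|T)$, and let $U'$ be a conditionally
independent copy of $U$ given $T$. Expanding the squares gives
\begin{equation}\label{eq:pyth}
  \E q(U)-\E q(W)=\E q(U-W)=\tfrac12\,\E q(U-U').
\end{equation}
The same identities hold with $|\cdot|^2$ in place of $q$.

\section{Values of map and plan problems}\label{sec:value}

For a law $\mu$ on $\R^d$ with a finite second moment, let $\M(\mu)$
consist of the laws of those $V$ for which $\E(T|V)=V$ with some $T$ of
law $\mu$. These are the laws below $\mu$ in the convex order. In
particular, $\M(\nu)$ is the set of the laws of plans.

Given $\lambda\in\M(\mu)$ and any $T$ of law $\mu$, we can sample such
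a $V$ of law $\lambda$ from its conditional law given $T$, using
independent randomness. We then say that $V$ is \emph{attached} to $T$.
If $U$ was already defined and $\E(U|T)=T$, then $\E(U|T,V)=T$ and
hence $\E(U|V)=V$. Thus a variable attached to a plan is a plan, and
\begin{equation}\label{eq:trans}
  \lambda\in\M(\mu)\quad\Longrightarrow\quad\M(\lambda)\subset\M(\mu).
\end{equation}

\begin{Lemma}\label{lem:compact}
Every sequence in $\M(\mu)$ has a subsequence that converges, weakly
and with all second moments, to an element of $\M(\mu)$.
\end{Lemma}

\begin{proof}
Let $\E(T_n|V_n)=V_n$ and $\Law(T_n)=\mu$. Since
$|V_n|^2\le\E(|T_n|^2|V_n)$, the variables $|V_n|^2+|T_n|^2$ are
uniformly integrable. Along a subsequence, $(V_n,T_n)$ therefore
converges in law to some $(V,T)$, and the expectations of continuous
functions of quadratic growth converge too. In particular,
$\E(\phi(V)(T-V))=0$ for every bounded continuous $\phi$, that is,
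$\E(T|V)=V$.
\end{proof}

It follows that optimal plans exist. We denote by $v$ the maximum of
$\E q(Z)$ over plans.

\begin{Theorem}\label{th:value}
If $\nu$ is atomless, then the supremum of $\E q(X)$ over maps $X$
equals $v$.
\end{Theorem}

\begin{proof}
Let $Z$ be an optimal plan. Partition $\R^d$ into cubes $D_n$ of
diameter $\epsilon$. As $\nu$ is atomless, each $D_n$ can be
partitioned into Borel sets $D_{nk}$ with
\[
  \nu(D_{nk})=\PP(Y\in D_n,\ Z\in D_k).
\]
Put $E_k:=\bigcup_nD_{nk}$, so that $\PP(Y\in E_k)=\PP(Z\in D_k)$, and
discard those $k$ for which this probability is zero. With
$x_k:=\E(Y|Y\in E_k)$, the variable $X:=\sum_kx_k1_{\{Y\in E_k\}}$ is a
map.

The conditional laws of $Y$ given $Y\in E_k$ and given $Z\in D_k$
assign the same mass to every cube, so their means differ by at most
$\epsilon$. The first mean is $x_k$. The second is $\E(Z|Z\in D_k)$,
which lies in the closure of $D_k$. Hence
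$\sum_kx_k1_{\{Z\in D_k\}}$ is within $2\epsilon$ of $Z$. This variable
has the law of $X$, and so $\E q(X)\to\E q(Z)$ as $\epsilon\to0$.
\end{proof}

\section{Optimal plans and projections}\label{sec:proj}

A set $F\subset\R^d$ is \emph{$S$-monotone} if $q(x-x')\ge0$ for all
$x,x'\in F$. For a closed set $F$, we write
\[
  P_F(y):=\argmin_{x\in F}q(y-x),\qquad y\in\R^d.
\]
The set $\{(x,y):x\in P_F(y)\}$ is closed.

\begin{Theorem}\label{th:proj}
Let $Z$ be an optimal plan and $F$ be the support of its law. Then $F$
is $S$-monotone and $Z\in P_F(Y)$.
\end{Theorem}

\begin{proof}
Let $Z'$ have the law of $Z$ and be independent of $(Y,Z)$. It is
enough to show that
\[
  \Delta:=q(Y-Z)-q(Y-Z')\le0 .
\]
Indeed, Fubini's theorem and the continuity of $q$ then give
$Z\in P_F(Y)$. Moreover, $q(Z-Z')=-\E(\Delta|Z,Z')\ge0$, and the law of
$(Z,Z')$ has support $F\times F$.

Let $A:=\{\Delta>0\}$ and let $B$ be an event of probability
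$\epsilon\in(0,\frac12]$ independent of $(Y,Z,Z')$. Set $T:=Z'$ on
$A\cap B$ and $T:=Z$ elsewhere, and write $\E(Y|T)=T+\phi(T)$ with a
Borel function $\phi$. Since $T=Z$ outside $B$,
\[
  \|\phi(Z')\|_2=\|\phi(Z)\|_2\le\sqrt2\,\|\phi(T)\|_2<\infty .
\]
As $\E\ip{\phi(Z)}{Y-Z}=0$, we obtain
\begin{align*}
  \|\phi(T)\|_2^2
  &=\E\ip{\phi(T)}{Y-T}-\E\ip{\phi(Z)}{Y-Z}\\
  &=\epsilon\,\E\bigl(1_A(\ip{\phi(Z')}{Y-Z'}-\ip{\phi(Z)}{Y-Z})\bigr)
   \le K\epsilon\,\|\phi(T)\|_2,
\end{align*}
where $K:=\sqrt2\,(\|Y-Z'\|_2+\|Y-Z\|_2)$. Thus
$\|\phi(T)\|_2\le K\epsilon$.

By~\eqref{eq:pyth}, an optimal plan minimizes $\E q(Y-Z)$. We compare
$Z$ with the plan $\E(Y|T)$ and apply~\eqref{eq:pyth} to $U=Y-T$:
\begin{align*}
  \E q(Y-Z)\le\E q(Y-\E(Y|T))&=\E q(Y-T)-\E q(\phi(T))\\
  &=\E q(Y-Z)-\epsilon\,\E\Delta^++O(\epsilon^2).
\end{align*}
Letting $\epsilon\to0$ yields $\E\Delta^+=0$.
\end{proof}

The \emph{mixture} of two plans $Z$ and $Z'$ on the same space equals
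$Z$ or $Z'$ according to a fair coin independent of $(Y,Z,Z')$. Both
the constraint and the objective are linear in the joint law of a plan
and $Y$. Hence a mixture of optimal plans is an optimal plan. Applying
Theorem~\ref{th:proj} to it gives the following.

\begin{Corollary}\label{cor:two}
For any optimal plans $Z$ and $Z'$ on the same space, there is a closed
$S$-monotone set $F$ such that $Z,Z'\in P_F(Y)$.
\end{Corollary}

\section{Existence of optimal maps}\label{sec:exist}

We keep the notation and the regularity conditions of~\cite{KS}. For a
closed $S$-monotone set $F$, let
\begin{align*}
  \Sigma(P_F)&:=\{y: P_F(y)\text{ has at least two points}\},\\
  \Sigma_1(P_F)&:=\{y: q(x-x')>0\text{ for some }x,x'\in P_F(y)\},
\end{align*}
and $\Sigma_0(P_F):=\Sigma(P_F)\setminus\Sigma_1(P_F)$. For an index
$j$ and a compact set $C\subset\{x:x^j=1\}$, the class
$\mathcal H^j_C$ consists of the functions
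\[
  h(x)=x^j+g(x^{-j})-\tilde g(x^{-j}),\qquad x\in\R^d,
\]
where $g$ and $\tilde g$ are convex functions of linear growth, and
$\nabla h(x)\in C$ if both are differentiable at $x^{-j}$. At such
points, the $c-c$ surface $\{y:h(Sy)=0\}$ has a normal, in the sense of
the form $S$, that belongs to $C$.

\begin{Theorem}\label{th:exist}
Assume that
\begin{enumerate}[label={\rm(A\arabic*)}]
\item\label{A1} $h(SY)\ne0$ for all $j$, all compact
  $C\subset\{x:x^j=1,\ q(x)>0\}$, and all $h\in\mathcal H^j_C$.
\end{enumerate}
Then $Y\notin\Sigma_1(P_F)$ for every closed $S$-monotone set $F$, and
some map $X$ is an optimal plan. It can be chosen so that, for every
optimal plan $Z$,
\begin{equation}\label{eq:coarse}
  X\text{ is $Z$-measurable},\qquad X=\E(Z|X),\qquad q(Z-X)=0.
\end{equation}
\end{Theorem}

We need three lemmas. The first one constructs the map, and the other
two serve to check its hypothesis.

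\begin{Lemma}\label{lem:average}
Assume that
\begin{equation}\label{eq:iso}
  q(Z-Z')=0\quad\text{for all optimal plans $Z,Z'$ on the same space.}
\end{equation}
Then there is an optimal plan $X$ with the least second moment. It is a
map and satisfies~\eqref{eq:coarse} for every optimal plan $Z$.
\end{Lemma}

\begin{proof}
Call $\lambda\in\M(\nu)$ optimal if $\int q\,d\lambda=v$. Let $\mu$ be
either $\nu$ or an optimal law. By~\eqref{eq:trans} and
Lemma~\ref{lem:compact}, among the optimal laws in $\M(\mu)$ there is
one, $\mu_*$, with the least second moment.

\emph{Every plan $V$ of law $\mu_*$ is a map.} Let $W:=\E(V|Y)$ and let
$V'$ be a conditionally independent copy of $V$ given $Y$. Both $V$ and
$V'$ are optimal plans, so~\eqref{eq:pyth} and~\eqref{eq:iso} give
$\E q(W)=\E q(V)=v$. As $\E(V|W)=W$, the law of $W$ belongs to
$\M(\mu_*)\subset\M(\mu)\subset\M(\nu)$, and so it is optimal. By the
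choice of $\mu_*$,
\[
  \E|V-W|^2=\E|V|^2-\E|W|^2\le0 .
\]
Hence $V=W$ is a map. Taking $\mu=\nu$, we obtain $X$.

To prove~\eqref{eq:coarse}, let $T$ be the mixture of $X$ and $Z$, take
$\mu=\Law(T)$, and attach to $T$ a plan $V$ of law $\mu_*$. We have
just seen that $V$ is a function of $Y$. It is also conditionally
independent of $Y$ given $T$. Therefore
\[
  V=\E(V|Y,T)=\E(V|T)=f(T)
\]
for a Borel function $f$. The coin is independent of $(Y,Z)$, and its
two outcomes give $V=f(X)$ and $V=f(Z)$. The first equality implies
$V=\E(Y|V)=\E(X|V)$, whence $\E|X-V|^2=\E|X|^2-\E|V|^2\le0$ by the
choice of $X$. Thus $X=f(Z)$, and then $X=\E(Y|X)=\E(Z|X)$. The last
relation in~\eqref{eq:coarse} is a case of~\eqref{eq:iso}.
\end{proof}

\begin{Lemma}\label{lem:tie}
Let $K_0,K_1\subset\R^d$ be nonempty compact sets such that
$a:=\max_{K_0}x^j<b:=\min_{K_1}x^j$, and let
\[
  C:=\Bigl\{\frac{x_1-x_0}{x_1^j-x_0^j}: x_0\in K_0,\ x_1\in K_1\Bigr\}.
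\]
There is $h\in\mathcal H^j_C$ such that $h(Sy)=0$ whenever
$\min_{x\in K_0}q(y-x)=\min_{x\in K_1}q(y-x)$.
\end{Lemma}

\begin{proof}
To ease the notation, let $j=1$. For $u=(s,w)\in\R\times\R^{d-1}$, put
\[
  f_i(u):=\max_{x\in K_i}\bigl(\ip{x}{u}-\tfrac12q(x)\bigr),\qquad
  f:=\max(f_0,f_1).
\]
The two minima agree exactly when $f_0(Sy)=f_1(Sy)$. The continuous
function $s\mapsto(f_1-f_0)(s,w)$ increases at a rate of at least
$b-a$, so it has a single zero $s(w)$. For $r\in\{a,b\}$, the function
$f_0(s,w)-rs$ is nonincreasing in $s$, and $f_1(s,w)-rs$ is
nondecreasing. Hence
\[
  g_r(w):=\min_{s\in\R}\bigl(f(s,w)-rs\bigr)=f(s(w),w)-rs(w).
\]
As a partial minimum of a convex function, $g_r$ is convex. The
function
\[
  h(s,w):=s+\frac{g_b(w)-g_a(w)}{b-a}=s-s(w)
\]
vanishes exactly where $f_0=f_1$.

Fix $w$ and let $x_i\in K_i$ attain the maximum in $f_i(s(w),w)$. The
segment $[x_0,x_1]$ consists of subgradients of $f$ at $(s(w),w)$. It
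contains points $(a,p_a)$ and $(b,p_b)$, whose subgradient inequalities
read
\[
  f(s',w')-rs'\ge g_r(w)+\ip{p_r}{w'-w},\qquad (s',w')\in\R^d .
\]
Thus $p_r\in\partial g_r(w)$. As $p_r$ is bounded uniformly in $w$, the
function $g_r$ is Lipschitz. If $g_a$ and $g_b$ are differentiable at
$w$, then
\[
  \nabla h(s,w)=\Bigl(1,\frac{p_b-p_a}{b-a}\Bigr)
  =\frac{x_1-x_0}{x_1^1-x_0^1}\in C. \qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:cover}
Let $F$ be a closed $S$-monotone set and $\delta>0$. Each of the sets
$\Sigma_1(P_F)$ and $\Sigma_0(P_F)$ is covered by countably many
surfaces $\{y:h_n(Sy)=0\}$ with $h_n\in\mathcal H^{j_n}_{C_n}$, where
$q>0$ on $C_n$ in the first case and $0\le q\le\delta$ on $C_n$ in the
second.
\end{Lemma}

\begin{proof}
Let $x_0\ne x_1$ belong to $P_F(y)$. Choose $j$ and the order of these
points so that $x_0^j<x_1^j$. Let $K_i$ be the intersection of $F$ with
a small closed rational ball containing $x_i$. Lemma~\ref{lem:tie}
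assigns to $(j,K_0,K_1)$ a set $C$ and a function $h$, and $h(Sy)=0$.
There are only countably many such triples. By monotonicity, $q\ge0$ on
$C$. For small enough balls, continuity gives $q>0$ on $C$ if
$q(x_1-x_0)>0$, and $q\le\delta$ on $C$ if $q(x_1-x_0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
Lemma~\ref{lem:cover} and~\ref{A1} show that $Y\notin\Sigma_1(P_F)$ for
every closed $S$-monotone $F$. Corollary~\ref{cor:two} then
gives~\eqref{eq:iso}, and Lemma~\ref{lem:average} applies.
\end{proof}

\section{Uniqueness of optimal maps and plans}\label{sec:unique}

A Borel set belongs to the class $\mathcal E_0(S)$ if, for each
$\delta>0$, it is covered by countably many surfaces $\{y:h_n(Sy)=0\}$
with $h_n\in\mathcal H^{j_n}_{C_n}$ and $0\le q\le\delta$ on $C_n$.

\begin{Theorem}\label{th:unique}
Assume that
\begin{enumerate}[label={\rm(A\arabic*)},start=2]
\item\label{A2} if $m=1$, then the law of $S(Y,w)$ is atomless for
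  every $w\ne0$ with $q(w)=0$;
\item\label{A3} if $m>1$, then $\nu(D)=0$ for every
  $D\in\mathcal E_0(S)$.
\end{enumerate}
Then $Y\notin\Sigma_0(P_F)$ for every closed $S$-monotone set $F$.
If~\ref{A1} holds as well, then $Y\notin\Sigma(P_F)$ for every such
$F$, and every optimal plan or map equals the map $X$ of
Theorem~\ref{th:exist}.
\end{Theorem}

\begin{proof}
We may assume that $F$ has at least two points, which rules out $m=0$.

Let $m>1$ and denote by $N_\delta$ the union of the surfaces that cover
$\Sigma_0(P_F)$ in Lemma~\ref{lem:cover}. The Borel set
$\bigcap_kN_{1/k}$ contains $\Sigma_0(P_F)$ and belongs to
$\mathcal E_0(S)$. By~\ref{A3}, it is $\nu$-null.

Let $m=1$. In linear coordinates where $q(t,z)=t^2-|z|^2$, the set $F$
is the graph of a $1$-Lipschitz function $f$ from a closed subset of
$\R$ to $\R^{d-1}$. Extend $f$ to a $1$-Lipschitz function on $\R$,
affine on the bounded gaps and constant on the unbounded ones. If
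$y\in\Sigma_0(P_F)$, then $P_F(y)$ contains points $x_i=(t_i,f(t_i))$
with $t_0<t_1$ and $|f(t_1)-f(t_0)|=t_1-t_0$. Equality in the triangle
inequality forces $f$ to be affine on $[t_0,t_1]$. The line $L$ through
$x_0$ and $x_1$ is thus the tangent to the graph of $f$ at a rational
$t$, so only countably many lines occur. For $w:=x_1-x_0$, we have
$q(w)=0$ and
\[
  2S(y-x_0,w)=q(y-x_0)-q(y-x_1)=0 .
\]
Hence $y$ lies in the hyperplane $\{y':S(y'-x_0,w)=0\}$. This
hyperplane depends only on $L$ and is $\nu$-null by~\ref{A2}.

Now add~\ref{A1}. By Theorem~\ref{th:exist}, $Y\notin\Sigma(P_F)$ for
every closed $S$-monotone $F$. Corollary~\ref{cor:two} then shows that
any optimal plan equals $X$. Since $X$ attains $v$, every optimal map
is an optimal plan.
\end{proof}

Conditions~\ref{A1}--\ref{A3} all hold if~\ref{A1} is assumed with
$q\ge0$ in place of $q>0$. This gives~\cite[Theorem~5.3]{KS} and
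includes every law with a density.

\section{Optimal maps and dual problem}\label{sec:dual}

The proofs of (a)--(c) are now complete. It remains to express $X$ in
the terms used in~\cite{KS}. Put
\[
  \ell_x(y):=S(x,y)-\tfrac12q(x)=\tfrac12\bigl(q(y)-q(y-x)\bigr),
  \qquad \psi_F:=\sup_{x\in F}\ell_x .
\]
An \emph{optimal set} is a minimizer of $\E\psi_G(Y)$ over the
$S$-monotone sets $G$ that are maximal under inclusion; such sets are
closed.

Let $(B_n)$ list the open rational balls, and let $r(y)$ be the
sequence of the indicators of $P_G(y)\cap B_n\ne\emptyset$. Each of
these conditions defines an $F_\sigma$-set of $y$, because $P_G$ has a
closed graph. Thus $r$ is Borel. Moreover, $r(y)$ determines the closed
set $P_G(y)$. Conditioning on $P_G(Y)$, as defined in~\cite{KS}, is
conditioning on $r(Y)$.

\begin{Theorem}\label{th:dual}
Let $G$ be an optimal set with $Y\notin\Sigma_1(P_G)$. Then the map
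$X=\E(Y|P_G(Y))$ is an optimal plan. Every optimal plan $Z$
satisfies~\eqref{eq:coarse} and
\begin{equation}\label{eq:same}
  Z\in P_G(Z)=P_G(Y).
\end{equation}
If $Y\notin\Sigma(P_G)$, then $P_G(Y)=\{X\}$ and $Z=X$.
\end{Theorem}

By Theorems~\ref{th:exist} and~\ref{th:unique}, every optimal set meets
the first hypothesis under~\ref{A1} and the second under
\ref{A1}--\ref{A3}. The next lemma is a part
of~\cite[Theorem~2.5]{KSdual}. We derive it from
Theorem~\ref{th:proj} and a tangency argument that is standard for the
Fitzpatrick functions $\psi_G$.

\begin{Lemma}\label{lem:dual}
If $G$ is an optimal set and $Z$ is an optimal plan, then
$Z\in P_G(Y)$.
\end{Lemma}

\begin{proof}
For a maximal $S$-monotone set $H$, the definitions give
$\psi_H\ge q/2$, with equality exactly on $H$. By Jensen's inequality,
\[
  \E\psi_G(Y)\ge\E\psi_G(Z)\ge\tfrac12\E q(Z)=\E\ell_Z(Y)=v/2 .
\]
If equalities hold, then $Z\in G$ and $\psi_G(Y)=\ell_Z(Y)$, as
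required. So it suffices to find maximal sets $H$ with $\E\psi_H(Y)$
arbitrarily close to $v/2$.

We first note that $q(Y-Z)\le0$. Otherwise, $A:=\{Y-Z\in D\}$ has
positive probability for some closed ball $D\subset\{q>0\}$. Consider
the plan $V:=\E(Y|Z,1_A)$. On $A$, the vector $V-Z$ lies in $D$.
Outside $A$, it is a scalar multiple of a point of $D$, because
$\E(V-Z|Z)=0$. Then $\E q(V)-\E q(Z)=\E q(V-Z)>0$, a contradiction.

Suppose that $\supp\nu=\R^d$, and let $F$ be the support of the law of
$Z$. By Theorem~\ref{th:proj}, $\psi_F(Y)=\ell_Z(Y)\ge q(Y)/2$. Being
finite on a dense set, the convex function $\psi_F$ is finite and
continuous, and so $\psi_F\ge q/2$ everywhere. Take a maximal
$S$-monotone set $H\supset F$. For $x\in H$ we have
$\psi_F(x)\le q(x)/2$, and therefore
\[
  \tfrac12q(x+t(y-x))\le\tfrac12(1-t)q(x)+t\psi_F(y),\qquad 0<t<1 .
\]
The first-order terms in $t$ give $\ell_x(y)\le\psi_F(y)$. Hence
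$\psi_H=\psi_F$ and $\E\psi_H(Y)=v/2$.

In general, obtain $Y_\epsilon$ by replacing $Y$, on an independent
event of probability $\epsilon$, with an independent standard Gaussian
vector. Let $Z_\epsilon$ be an optimal plan for $Y_\epsilon$ and
$H_\epsilon$ be the set just constructed. As
$\psi_{H_\epsilon}-q/2\ge0$,
\[
  (1-\epsilon)\,\E(\psi_{H_\epsilon}-q/2)(Y)
  \le\E(\psi_{H_\epsilon}-q/2)(Y_\epsilon)
  =\tfrac12\E q(Z_\epsilon)-\tfrac12\E q(Y_\epsilon).
\]
The $L^2$-distance from $Z_\epsilon$ to the plan $\E(Y|Z_\epsilon)$ is
at most $\|Y-Y_\epsilon\|_2$, which tends to $0$ with $\epsilon$. Thus
$\limsup\E q(Z_\epsilon)\le v$ and
$\limsup\E\psi_{H_\epsilon}(Y)\le v/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dual}]
Lemma~\ref{lem:dual} and the hypothesis imply~\eqref{eq:iso}. Let
$X=f(Y)$ be the map from Lemma~\ref{lem:average}. We have to
prove~\eqref{eq:same} and the formula for $X$; the last assertion then
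follows at once.

For $z\in G$, we have $P_G(z)=\{x\in G:q(z-x)=0\}$. Since $Z\in P_G(Y)$
and $Y\notin\Sigma_1(P_G)$, this gives $Z\in P_G(Y)\subset P_G(Z)$. For
the reverse inclusion, let $\kappa_z$ be the conditional law of $Y$
given $Z=z$. For $\Law(Z)$-almost every $z$, it has mean $z$, and
$z\in P_G(y)$ for all $y\in\supp\kappa_z$. If $x\in P_G(z)$, then the
affine function $y\mapsto q(y-x)-q(y-z)$ is nonnegative on
$\supp\kappa_z$ and has mean $q(z-x)=0$. It vanishes on
$\supp\kappa_z$, so $x\in P_G(y)$ there. As $Y\in\supp\kappa_Z$, we
obtain~\eqref{eq:same}.

Let $R:=r(Y)$ and $W:=\E(Y|R)$. By~\eqref{eq:same}, $R=r(X)$, so
$W=\E(X|R)$. A conditionally independent copy $Y'$ of $Y$ given $R$
satisfies $P_G(Y')=P_G(Y)$. Both $f(Y)$ and $f(Y')$ lie in this set,
whence $q(f(Y)-f(Y'))=0$. By~\eqref{eq:pyth}, the plan $W$ is optimal.
By~\eqref{eq:coarse}, $X$ is $W$-measurable and thus $R$-measurable.
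Therefore $X=W$.
\end{proof}

\end{document}
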